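\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\F}{\mathrm F}
\newcommand{\cF}{\mathcal F}
\newcommand{\cK}{\mathcal K}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\1}{\mathbf 1}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\off}{\operatorname{off}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\dto}{\stackrel d\to}

\title{Berry--Esseen Bounds and Sharp Validity Thresholds\\ for the Spatial-Median Regularized Hotelling Test}
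\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The regularized Hotelling statistic built from the spatial median and the spatial-sign covariance matrix is known to be asymptotically normal for elliptical data with bounded inverse radius, finitely many spikes, and dimension $p$ proportional to the sample size $n$. We prove a finite-sample Berry--Esseen bound for this statistic under central symmetry, with no model for the dependence between coordinates. For bounded inverse distances and $p=O(n)$, the error is at most a constant times the inverse square root of an effective dimension. This order is unimprovable, and it equals $n^{-1/2}$ in the original model. We then find exactly where the calibration fails for elliptical data. It is valid if and only if $p=o(n^{4/3})$, and the size tends to one when $p/n^2\to\infty$. For $p\asymp n$ and a square-integrable inverse radius $\xi$, it is valid if and only if $\Pp(\xi>t)=o(t^{-8/3})$. A modified calibration has the same local power and is valid beyond both thresholds.
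\end{abstract}

\section{Introduction}

Tests for a high-dimensional location vector must cope with many coordinates, strong dependence among them, and heavy tails. One line of work drops the inverse covariance matrix from Hotelling's statistic \citep{BS,CQ}. A second keeps the dependence information through a ridge inverse \citep{CPPW,LAPPW}. A third obtains robustness from spatial signs and the spatial median \citep{WPL,LX}.

\citet{FZW} joined the last two lines in the elliptical regularized Hotelling (ERHT) test. Their main results, Theorems~2.1 and~2.2, show that the statistic is asymptotically normal under the null, with oracle and with estimated calibration. They assume an elliptical law, a bounded inverse radius, and $p/n\to c\in(0,\infty)$. The shape matrix has a fixed number of eigenvalues of order $p$, and its other eigenvalues lie in a compact subset of $(0,\infty)$ and have a limiting distribution. Two later papers treat related statistics. \citet{SWF} study a change-point version with bounded spectrum and inverse radii of polylogarithmic size. \citet{ZFW} use a shrinkage Tyler matrix, and allow a vanishing lower spectral edge, finitely many spikes, and an inverse radius with tail exponent above eight. Both retain ellipticity, proportional growth, and a convergent spectrum.

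These results leave the scope of the ERHT test open. They give no rate for the normal approximation. They exclude non-elliptical data and a growing number of factors. They also do not cover $p\gg n$, the usual situation in expression studies.

This paper makes four contributions. First, Theorem~\ref{thm:cond} gives a conditional Berry--Esseen bound for independent, centrally symmetric observations, for all $n$, $p$ and ridge values. Second, Theorem~\ref{thm:iid} expresses the bound through a population effective dimension. It contains both normal limits of \citet{FZW} and supplies the rate $n^{-1/2}$ for them. Third, Theorems~\ref{thm:dim} and~\ref{thm:tail} give necessary and sufficient conditions on the dimension and on the inverse radius, with critical exponents $4/3$ and $8/3$. Fourth, we construct a calibration that needs only two moments of the inverse radius when $p\asymp n$. With bounded inverse radius and bounded condition number, it needs no relation between $n$ and $p$.

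The main technical step is an exact formula. \citet{FZW} approximate the statistic by a rational function of three quadratic forms, using a rank-two Woodbury reduction. We show that the same function represents it exactly once the spatial signs are rescaled, because the spatial median is a weighted mean \citep{Wei}. After this, only a bound on the norm of the median is needed. Bahadur expansions, deterministic equivalents, and the separation of factors from the bulk can all be avoided.

The other tools have known origins. Conditioning on the observations up to sign goes back to \citet{Ef} and \citet{EE}. It is used by \citet{FZW}, and by \citet{LPZ} for the unregularized statistic. For Rademacher quadratic forms we quote the bounds of \citet{GT} and \citet{SZ}. To absorb the remainder without a logarithmic loss, we adapt the randomized concentration method of \citet{CS} and \citet{SZh}; see \citet{Zh} for a related result on exchangeable pairs.

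Section~\ref{sec:main} defines the statistics and states the bounds. Section~\ref{sec:sharp} gives the two thresholds, and Section~\ref{sec:end} concludes. The proofs are in Appendices~\ref{app:exact}--\ref{app:sharp}.

\section{Methodology and finite-sample theory}\label{sec:main}

\paragraph{Notation.}
We use $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_\F$ for the Frobenius norm, and $\|\cdot\|_*$ for the nuclear norm. The matrix $\off(M)$ is $M$ with its diagonal set to zero, so $\|\off(M)\|\le2\|M\|$. We put $\cK(Z)=\sup_t|\Pp(Z\le t)-\Phi(t)|$, and write $\cK(Z\mid\cF)$ for the conditional version.

\subsection{Centrally symmetric location model}

We observe $X_1,\dots,X_n\in\mathbb R^p$, $n\ge2$, with center $\theta$. After a translation, the null hypothesis is $H_0:\theta=0$.

\begin{assumption}\label{as:sym}
The $X_i$ are independent, $\Pp(X_i=\theta)=0$, and $X_i-\theta$ has the same law as $\theta-X_i$.
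\end{assumption}

The following special case is used for comparisons and for the thresholds.

\begin{assumption}\label{as:ell}
We have $X_i=\theta+\sqrt p\,\xi_i^{-1}\Omega^{1/2}G_i/\|G_i\|$, where $\Omega\succeq0$, $\tr\Omega=p$, $G_i\sim N(0,I_p)$, and all $\xi_i$ and $G_i$ are independent. The $\xi_i>0$ have a common law that does not depend on $n$, with $\E\xi_1^2<\infty$. The ridge parameter $\rho>0$ is fixed, and $p=p_n\to\infty$.
\end{assumption}

\subsection{Spatial estimators and three calibrations}

Let $\wh\theta$ be a measurable minimizer of $t\mapsto\sum_i\|X_i-t\|$. Define
\[
w_i=\frac1{\|X_i\|},\quad \wh w_i=\frac1{\|X_i-\wh\theta\|},\quad
U_i=w_iX_i,\quad \wh U_i=\wh w_i(X_i-\wh\theta),\quad \wt U_i=\wh w_iX_i.
\]
Let $U,\wh U,\wt U$ be the $p\times n$ matrices with these columns. For $\rho>0$ put $\lambda=n\rho/p$. The ERHT statistic is
\[
T_n(\rho)=n\wh\theta^\top\Big(\frac pn\wh U\wh U^\top+\rho I\Big)^{-1}\wh\theta=\frac{n^2}p\tau,
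\qquad \tau=\wh\theta^\top(\wh U\wh U^\top+\lambda I)^{-1}\wh\theta.
\]
The companion matrix of $U$ is
\[
A=U^\top(UU^\top+\lambda I)^{-1}U=I-\lambda(U^\top U+\lambda I)^{-1}.
\]
Define $\wh A$ and $\wt A$ in the same way from $\wh U$ and $\wt U$. For the pair $(A,w)$ put
\begin{equation}\label{eq:func}
\begin{gathered}
k=\tr A,\qquad a=\sum_i(1-A_{ii})w_i,\qquad b=\sum_i(1-A_{ii})w_i^2,\qquad D=a^2+kb,\\
h_i=\frac{a+kw_i}n,\qquad \nu^2=\sum_{i\ne j}A_{ij}^2h_i^2h_j^2,\qquad
\mathcal Z(A,w)=\frac{\tau-k/D}{\sqrt2\,n^2\nu/D^2}.
\end{gathered}
\end{equation}
The same formulas apply to any other pair. We study
\[
Z^\circ=\mathcal Z(A,w),\qquad \wh Z=\mathcal Z(\wh A,\wh w),\qquad \wt Z=\mathcal Z(\wt A,\wh w),
\]
and set a statistic to zero when it is undefined. Hats and tildes on the quantities in \eqref{eq:func} refer to the second and third pairs.

Substitution shows that $n^2k/(pD)$ and $2n^8\nu^2/(p^2D^4)$ are the centering $n\mu_n$ and the variance $n\sigma_{D,n}^2$ of \citet{FZW}. Thus $Z^\circ$ is the oracle statistic of their Theorem~2.1, and $\wh Z$ is the feasible statistic $Z_n(\rho)$ of their Theorem~2.2. The statistic $\wt Z$ is the proposed modification, and it is also feasible.

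\subsection{Null distribution}

\subsubsection{Conditional bound}

Let $\cF=\sigma(X_iX_i^\top:i\le n)$, which records the observations up to sign. The three statistics are unchanged when all observations are multiplied by a common positive factor. We therefore rescale the sample so that $\sum_iw_i=n$. Put
\begin{gather*}
W=\diag(w_i),\qquad L=I+W,\qquad N=\off(A),\qquad w_*=\max_iw_i,\\
\omega=\|LNL\|,\qquad \chi=b^{-1}\sum_i(1-A_{ii})^2w_i^4.
\end{gather*}
The numbers $w_*,\omega,\chi,\nu$ are $\cF$-measurable.

\begin{theorem}\label{thm:cond}
Suppose Assumption~\ref{as:sym} and $H_0$ hold. For each $C_0\ge1$ there is a constant $C$, depending only on $C_0$, such that for all $n,p,\rho$, on the event
\begin{equation}\label{eq:event}
\frac1n\sum_iw_i^2\le C_0,\qquad \frac1n\sum_iw_i(I-U_iU_i^\top)\succeq C_0^{-1}I,
\end{equation}
we have
\[
\cK(\wt Z\mid\cF)\le C\Big(\frac\omega\nu+\frac{w_*^2}n\Big),\qquad
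\cK(\wh Z\mid\cF)\le C\Big(\frac{1+\omega+\chi}\nu+\frac{w_*^2}n\Big).
\]
Moreover, $\cK(Z\mid\cF)\le Cw_*^2/\nu$ for each $Z\in\{Z^\circ,\wh Z,\wt Z\}$. The bounds are read as infinite when $\nu=0$.
\end{theorem}

The second condition in \eqref{eq:event} says that the directions do not concentrate near one line. The terms $1/\nu$ and $\chi/\nu$, which are absent from the bound for $\wt Z$, produce the two thresholds in Section~\ref{sec:sharp}.

\subsubsection{Effective dimension}

For identically distributed observations, define
\[
\zeta_i=\frac{\|X_i\|^{-1}}{\E\|X_1\|^{-1}},\qquad R=p\,\E(U_1U_1^\top),\qquad d_\rho=\tr\{R^2(R+\rho I)^{-2}\}.
\]

\begin{theorem}\label{thm:iid}
Suppose Assumption~\ref{as:sym} and $H_0$ hold, the $X_i$ are identically distributed, $\E\|X_1\|^{-1}<\infty$, and
\[
\E\zeta_1^2\le C_0,\qquad \E\{\zeta_1(I-U_1U_1^\top)\}\succeq C_0^{-1}I,\qquad p\le C_0n\rho.
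\]
There is a constant $C$, depending only on $C_0$, such that for every $m\ge1$ and $Z\in\{Z^\circ,\wh Z,\wt Z\}$,
\[
\cK(Z)\le\E\,\cK(Z\mid\cF)\le\frac{Cm^2}{\sqrt{d_\rho}}+n\,\Pp(\zeta_1>m).
\]
\end{theorem}

No density or independent-component structure is assumed, and the radius may depend on the direction. For example, the uniform law on the signed coordinate vectors is covered. For elliptical laws we obtain the following rate.

\begin{corollary}\label{cor:ell}
Suppose Assumption~\ref{as:ell} and $H_0$ hold, $\xi_1$ is bounded, and $p=O(n)$. For some fixed $\gamma>0$, suppose either that $\Omega\succeq\gamma I$, or that at least $\gamma p$ eigenvalues of $\Omega$ exceed $\gamma$ and $p/\log n\to\infty$. Then $\E\,\cK(Z\mid\cF)=O(p^{-1/2})$ for all three statistics.
\end{corollary}

The model of \citet{FZW} is a special case. In the corollary, the number and sizes of the spikes are otherwise free, $\Omega$ may be singular, and neither $p/n$ nor the spectrum has to converge.

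The order $d_\rho^{-1/2}$ in Theorem~\ref{thm:iid} cannot be improved. Let $X_1$ be uniform on the unit sphere, so that we may take $m=1$ and $d_\rho=p/(1+\rho)^2$. Fix $p\ge2$ and let $n\to\infty$. Taylor expansion of the score equation gives $\sqrt n\,\wh\theta\dto N\{0,p(p-1)^{-2}I\}$. For each pair, $k\to p/(1+\rho)$, $D/n^2\to1$ and $\nu^2\to d_\rho$ in probability. Each statistic therefore converges in law to $\{p^2(p-1)^{-2}\chi_p^2-p\}/\sqrt{2p}$. By the Edgeworth expansion of $\chi^2_p$, this limit is nonpositive with probability $\frac12-\frac23(\pi p)^{-1/2}+o(p^{-1/2})$.

\subsection{Location alternatives and power}

\begin{proposition}\label{prop:power}
Suppose the conditions of Corollary~\ref{cor:ell} hold with $p\asymp n$, except that $\theta=\theta_n$ is arbitrary. Then
$\wt Z=\{1+O_\Pp(n^{-1/2})\}\wh Z+O_\Pp(n^{-1/2})$.
\end{proposition}

Hence the local power function and the consistency result in Theorem~2.3 of \citet{FZW} hold unchanged for $\wt Z$.

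\section{Sharp validity thresholds under elliptical symmetry}\label{sec:sharp}

We first keep the spiked model and remove the restriction on $p/n$.

\begin{theorem}\label{thm:dim}
Suppose Assumption~\ref{as:ell} and $H_0$ hold and $\xi_1$ is bounded. For fixed $r\ge0$ and $0<\gamma_-\le\gamma_+<\infty$, suppose $\Omega\succeq\gamma_-I$ and at most $r$ eigenvalues of $\Omega$ exceed $\gamma_+$.
\begin{enumerate}
\item[(i)] $\wh Z\dto N(0,1)$ if and only if $p=o(n^{4/3})$. Moreover, $\cK(\wh Z)=O(p^{-1/2}+p^{3/2}n^{-2})$.
\item[(ii)] If $p/n^2\to\infty$, then $\wh Z\to\infty$ in probability.
\item[(iii)] If $r=0$, then $\cK(\wt Z)=O\{\min(n,p)^{-1/2}\}$ with no restriction on $p$. If $r\ge1$, then $\wt Z\dto N(0,1)$ whenever $p\log^2n=o(n^2)$.
\end{enumerate}
\end{theorem}

The failure comes from the score equation. It forces $\wh A\1=0$, whereas $A$ and $\wt A$ are close to $I$ when $p\gg n$. This changes the centering by a fixed amount, while the fluctuations on the same scale have order $n^2p^{-3/2}$ near the threshold. The full-array example of \citet{FZW} has $n=60$ and $p\approx15n^2$. Part (ii) warns against the normal calibration of $\wh Z$ at such dimensions.

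The second threshold concerns observations close to the center.

\begin{theorem}\label{thm:tail}
Suppose Assumption~\ref{as:ell} and $H_0$ hold, $p\asymp n$, and $\Omega\succeq\gamma_-I$ for a fixed $\gamma_->0$. Then $\wt Z\dto N(0,1)$, whereas
\[
\wh Z\dto N(0,1)\quad\text{if and only if}\quad \lim_{t\to\infty}t^{8/3}\,\Pp(\xi_1>t)=0.
\]
\end{theorem}

Here a large weight $w_i$ changes $\wh A_{ii}$ by about $w_i^2/n$, and hence changes $\wh b$ by about $w_i^4/n$. This reaches the noise level $\sqrt n$ when $w_i\asymp n^{3/8}$.

\section{Conclusion}\label{sec:end}

The normal calibration of the ERHT statistic does not require ellipticity or a spiked spectrum. Its limits of validity come from a rank-two discrepancy in the estimated centering, which $\wt Z$ removes. Our proofs use central symmetry throughout, and we have not computed the constants or studied finite-sample size by simulation. The null law of $\wt Z$ with pervasive factors and $p\gtrsim n^2/\log^2n$ remains open.

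\appendix

\section{Deterministic bounds and exact Woodbury algebra}\label{app:exact}

In Appendices~\ref{app:exact}--\ref{app:cond} we condition on $\cF$ and assume \eqref{eq:event} and $\nu>0$. Positive constants $c,C$ depend only on $C_0$. Write $X_i=s_iX_i^0$, where the first nonzero coordinate of $X_i^0$ is positive. By symmetry and independence, the $s_i$ are conditionally independent Rademacher variables. We write $\E_s,\Pp_s$ for conditional expectation and probability. A superscript $0$ marks an object computed from the $X_i^0$, so $U_i=s_iU_i^0$ and $A_{ij}=s_is_jA^0_{ij}$.

Put $B=I-A$, $\wh B=I-\wh A$, $\wt B=I-\wt A$, $\wt N=\off(\wt A)$, $\wh W=\diag(\wh w_i)$, $H=\diag(h_i)$ and $l_i=1+w_i$. Since $0\preceq A\preceq I$,
\[
\|N\|\le1,\quad 0\le h_i\le l_i,\quad b\le\|l\|^2\le Cn,\quad \omega\le4w_*^2,\quad \chi\le w_*^2,\quad 1\le w_*^2\le Cn.
\]

\begin{lemma}\label{lem:det}
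We have
\[
\|LNL\|_\F^2\le Cn\min(\omega,\omega^2),\quad \|WNW\|_\F^2\le\omega b,\quad \|NW\|_\F^2\le b,\quad \nu^2\le4\omega b.
\]
\end{lemma}

\begin{proof}
For a diagonal matrix $0\preceq V\preceq L$, the matrix $VNV$ has zero diagonal and $VBV\succeq0$. Hence
\[
\|VNV\|_\F^2=-\tr(VNV\cdot VBV)\le\omega\sum_iV_{ii}^2B_{ii}.
\]
Take $V=L,W,H$. For the last choice, $a^2\le nb$ gives $\sum_ih_i^2B_{ii}\le2a^2/n+2b\le4b$. The bound $\|LNL\|_\F^2\le n\omega^2$ is immediate. Finally, $\sum_iN_{ij}^2\le(B^2)_{jj}\le B_{jj}$ gives $\|NW\|_\F^2\le b$.
\end{proof}

Let $\bar U=n^{-1}\sum_iU_i$ and $\cE=\{40C_0w_*\|\bar U\|\le1\}$. Since $\E_s\|\bar U\|^2=1/n$, we have $\Pp_s(\cE^c)\le Cw_*^2/n$.

\begin{lemma}\label{lem:med}
On $\cE$, every spatial median satisfies $\|\wh\theta\|\le4C_0\|\bar U\|$ and $\wh U\1=0$. Moreover,
\begin{equation}\label{eq:eps}
\epsilon_i:=w_i^2/\wh w_i^2-1=-2w_iU_i^\top\wh\theta+w_i^2\|\wh\theta\|^2\in[-1/4,1/4].
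\end{equation}
\end{lemma}

\begin{proof}
Let $\|t\|\le1/w_*$ and $r_i=\|X_i\|-U_i^\top t$. Then $\|X_i-t\|^2-r_i^2=t^\top(I-U_iU_i^\top)t$ and $0\le r_i\le\|X_i-t\|\le2/w_i$. By \eqref{eq:event},
\[
\frac1n\sum_i(\|X_i-t\|-\|X_i\|)\ge-\|\bar U\|\|t\|+\frac{\|t\|^2}{4C_0}.
\]
The left side is convex, vanishes at zero, and is positive when $4C_0\|\bar U\|<\|t\|\le1/w_*$. This proves the norm bound. It follows that $w_i\|\wh\theta\|\le1/10$, which gives \eqref{eq:eps}. In particular the objective is differentiable at $\wh\theta$, so $\wh U\1=0$.
\end{proof}

Define
\[
x=\1^\top\wt A\1,\quad y=\1^\top\wt B\wh w,\quad z=\wh w^\top\wt B\wh w,\quad D_*=y^2+xz,\quad u_1=\wt A\1,\quad u_2=\wt B\wh w.
\]

\begin{lemma}\label{lem:exact}
On $\cE$ we have $0<cnz\le D_*\le nz$, and
\begin{equation}\label{eq:exact}
\tau=\frac x{D_*},\qquad
\Delta:=\wt A-\wh A=\frac{z\,u_1u_1^\top+y(u_1u_2^\top+u_2u_1^\top)-x\,u_2u_2^\top}{D_*}.
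\end{equation}
\end{lemma}

\begin{proof}
Put $e=\1^\top\wh w\ge n/2$. We have $0<z\le\|\wh w\|^2\le Cn$ and $e-y=\1^\top\wt A\wh w\le\sqrt x\,\|\wh w\|$. So either $y\ge n/4$ or $x\ge cn$, and in both cases $D_*\ge cnz$. The upper bound follows from $y^2\le(n-x)z$.

The score equation gives $\wh\theta=\wt U\1/e$ and $\wh U=\wt U-\wh\theta\wh w^\top$. Thus $\wh U\wh U^\top=\wt U\wt U^\top+PJ^{-1}P^\top$, where
\[
P=(\wt U\1,\wt U\wh w),\qquad J=-\begin{pmatrix}0&e\\e&\|\wh w\|^2\end{pmatrix}.
\]
Put
\[
S=J+P^\top(\wt U\wt U^\top+\lambda I)^{-1}P=\begin{pmatrix}x&-y\\-y&-z\end{pmatrix}.
\]
The Woodbury formula gives $P^\top(\wh U\wh U^\top+\lambda I)^{-1}P=J-JS^{-1}J$. Its $(1,1)$ entry is $e^2\tau=-e^2(S^{-1})_{22}=e^2x/D_*$.

Next let $K=\wt U^\top\wt U$. Then $\wh U^\top\wh U=K+P_1J_1^{-1}P_1^\top$, where
\[
P_1=(K\1,\wh w),\quad J_1=-\begin{pmatrix}\1^\top K\1&e\\e&0\end{pmatrix},\quad
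J_1+P_1^\top(K+\lambda I)^{-1}P_1=\begin{pmatrix}-\lambda x&-y\\-y&z/\lambda\end{pmatrix}.
\]
Since $(K+\lambda I)^{-1}P_1=(u_1,u_2/\lambda)$, the Woodbury formula gives the stated expression for $\wh B-\wt B=\Delta$.
\end{proof}

Let a prime refer to any one of the three pairs, and put
\[
q_0=x-k',\qquad q_1=a'-y,\qquad q_2=b'-z.
\]
Substituting $\tau=x/D_*$ in \eqref{eq:func} shows that the corresponding statistic is
\begin{equation}\label{eq:Z}
Z=\frac{D'}{D_*}\cdot\frac{\cN}{\sqrt2\,\nu'},\qquad
\cN=\frac{a'^2q_0+2a'k'q_1+k'^2q_2+k'(q_0q_2-q_1^2)}{n^2}.
\end{equation}
Also,
\begin{equation}\label{eq:D}
D'-D_*=2yq_1+q_1^2+xq_2-zq_0-q_0q_2.
\end{equation}
For the pair $(\wt A,\wh w)$ the diagonal terms cancel exactly:
\begin{equation}\label{eq:q}
\wt q_0=\1^\top\wt N\1,\qquad \wt q_1=\1^\top\wt N\wh w,\qquad \wt q_2=\wh w^\top\wt N\wh w.
\end{equation}
For the pair $(\wh A,\wh w)$ we have $q_j=\wt q_j+\tr(\wh W^j\Delta)$. Since $\Delta$ has rank at most two and norm at most one,
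\begin{equation}\label{eq:crude}
|\tr(\wh W^j\Delta)|\le Cw_*^j,\qquad j=0,1,2.
\end{equation}

\section{Rademacher quadratic forms with a polynomial remainder}

For an $\cF$-measurable number $t\ge0$, write $V\prec t$ on an event if $|V|\le t\cP(s)$ there, for some polynomial $\cP\ge0$ of degree at most $C$ with $\E_s\cP\le C$. A polynomial of degree $d$ satisfies $(\E_s\cP^2)^{1/2}\le \mathrm e^d\,\E_s|\cP|$ \citep[Theorem~9.22]{OD}. Hence a bounded number of such relations may be multiplied. Any number of them with common constants may be added.

If $\Psi$ is a vector-valued polynomial of bounded degree and $t^2=\E_s\|\Psi\|^2>0$, then $\|\Psi\|\le(t+\|\Psi\|^2/t)/2$, so $\|\Psi\|\prec t$. In particular, $\|\wh\theta\|\prec n^{-1/2}$ on $\cE$.

Let $J$ be symmetric with zero diagonal and $2\|J\|_\F^2=1$, and let $Q=s^\top Js$. The bound for quadratic forms in \citet{SZ} gives, with an absolute constant,
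\begin{equation}\label{eq:SZ}
\cK(Q)\le C\Big[\Big\{\sum_i(J^2)_{ii}^2\Big\}^{1/2}+(\tr J^4)^{1/2}\Big]\le 2C\|J\|;
\end{equation}
see also \citet{GT}.

\begin{lemma}\label{lem:conc}
If $\|J\|\le\delta\le1$ and $Z-Q\prec\delta$ on an event $\mathcal A$, then $\cK(Z\mid\cF)\le C\delta+\Pp_s(\mathcal A^c)$.
\end{lemma}

\begin{proof}
By \eqref{eq:SZ}, it suffices to show that $\mathcal B=\{|Q-t|\le\delta\cP\}$ has probability at most $C\delta$ for every $t$. Let $\nabla_ig=g(s)-g(s^{(i)})$, where $s^{(i)}$ is $s$ with its $i$th sign reversed. Then $\nabla_iQ=4s_i(Js)_i$, $\sum_i\E_s(\nabla_iQ)^2=8$, and
\[
\sum_i\E_s(\nabla_iQ\,\nabla_ig)=8\E_s(Qg)\quad\text{for every }g.
\]
Put $\varepsilon=144\delta$, and let $g$ be the point of $[-\delta\cP-\varepsilon,\delta\cP+\varepsilon]$ nearest to $Q-t$. This clipping is nondecreasing in $Q$ and $1$-Lipschitz in the endpoint. Therefore
\[
\nabla_iQ\,\nabla_ig\ge1_{\mathcal B}|\nabla_iQ|\min(|\nabla_iQ|,\varepsilon)-\delta|\nabla_iQ||\nabla_i\cP|.
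\]
The Walsh expansion gives $\sum_i\E_s(\nabla_i\cP)^2\le4\deg(\cP)\,\E_s\cP^2\le C$. Summing and using Cauchy--Schwarz, we obtain $\E_s(1_{\mathcal B}\Gamma)\le C\delta$, where
\[
\Gamma=\sum_i|\nabla_iQ|\min(|\nabla_iQ|,\varepsilon)\ge16\|Js\|^2-256\varepsilon^{-2}\|Js\|_4^4.
\]

The variable $\|Js\|^2$ has mean $1/2$ and variance at most $2\tr J^4\le\delta^2$. Also $\E_s\|Js\|_4^4\le3\sum_i(J^2)_{ii}^2\le3\delta^2/2$. The function $\|Js\|_4$ is convex and $\delta$-Lipschitz, so its variance is at most $4\delta^2$ by the convex Poincar\'e inequality \citep[Theorem~3.17]{BLM}. By Chebyshev's inequality, $\|Js\|^2\ge1/4$ and $\|Js\|_4\le3\sqrt\delta$ outside an event of probability $20\delta$. These two bounds imply $\Gamma\ge3$. Hence $\Pp_s(\mathcal B)\le C\delta$.
\end{proof}

\section{Proof of the conditional bound}\label{app:cond}

All relations in this appendix are on $\cE$. Call a vector $\eta$ \emph{admissible} if $\eta_i=g_i(\epsilon_i)$, where the functions $g_i$ are $\cF$-measurable, $g_i(0)=0$, and $|g_i'|+|g_i''|\le C$ on $[-1/4,1/4]$. By \eqref{eq:eps}, $|\eta_i|\le Cw_i\|\wh\theta\|$, and so $\|\eta\|\prec1$.

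\begin{lemma}\label{lem:lin}
Let $\eta$ be admissible, let $\alpha,\beta\in\{\1,w\}$, and let $v$ be an $\cF$-measurable vector. Then
\[
\sum_m\eta_m\alpha_m(N\beta)_m\prec\omega,\qquad
\sum_m\eta_m\sum_{i\ne j}\alpha_iN_{im}N_{mj}\beta_j\prec\omega,\qquad
\sum_m\eta_mv_m\prec\max_m|v_m|.
\]
\end{lemma}

\begin{proof}
We have $\eta_m=\pi_mw_mU_m^\top\wh\theta+O(w_m^2\|\wh\theta\|^2)$ with bounded $\cF$-measurable $\pi_m$. For polynomials $\phi_m$ of bounded degree, put $\Psi=\sum_m\pi_mw_m\phi_mU_m$. Then
\begin{equation}\label{eq:lin}
\sum_m\eta_m\phi_m\prec\Big(\frac1n\E_s\|\Psi\|^2\Big)^{1/2}+\frac1n\sum_mw_m^2(\E_s\phi_m^2)^{1/2}.
\end{equation}
In the first case, $\Psi=U^0\diag(\pi_mw_m)\diag(\alpha)N^0\diag(\beta)s$. Thus $\E_s\|\Psi\|^2\le Cn\omega^2$, and also $\E_s\phi_m^2\le\omega^2$.

In the second case, put $\varrho_m=\sum_il_i^2N_{im}^2$. Then $w_m^2\varrho_m\le\omega^2$ and $\sum_m\varrho_m\le\|l\|^2\le Cn$. Since $N$ has zero diagonal,
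\[
\Psi=\sum_{i,j,m\ \mathrm{distinct}}\pi_mw_m\alpha_iN^0_{im}N^0_{mj}\beta_j\,U_m^0\,s_is_js_m.
\]
Each monomial occurs six times, so orthogonality gives $\E_s\|\Psi\|^2\le C\sum_mw_m^2\varrho_m^2\le Cn\omega^2$. Also $\E_s\phi_m^2\le2\varrho_m^2$ and $\sum_mw_m^2\varrho_m\le\|LNL\|_\F^2\le Cn\omega$.

In the third case, $\E_s\|\Psi\|^2\le Cn\max_mv_m^2$. All three claims now follow from \eqref{eq:lin}.
\end{proof}

Write $(q_0^*,q_1^*,q_2^*)=(\1^\top N\1,\1^\top Nw,w^\top Nw)$.

\begin{lemma}\label{lem:pert}
For $j=0,1,2$, the following hold.
\begin{enumerate}
\item[(i)] $\wt B_{ii}\asymp B_{ii}$, $\|\wt B\|\le2\|B\|$, and $z\asymp w^\top Bw$.
\item[(ii)] $\tr(\wh W^j\wt B)-\tr(W^jB)\prec w_*^j$.
\item[(iii)] $\wt q_j-q_j^*\prec\omega$ and $\|L(\wt N-N)L\|_\F\prec\omega$.
\item[(iv)] $\|L\wt N\1\|\prec\sqrt n+\omega$ and $\|L\wt N\wh w\|\prec\|LNW\|_\F+\omega$.
\end{enumerate}
\end{lemma}

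\begin{proof}
Let $E=\diag(\epsilon_i)$. Since $\wt U=U(I+E)^{-1/2}$,
\[
\wt B=(I+E)^{1/2}B_E(I+E)^{1/2},\qquad B_E=(B^{-1}+E)^{-1},\qquad z=w^\top B_Ew.
\]
From $B^{-1}\succeq I$ and $\|E\|\le1/4$ we get $\frac45B\preceq B_E\preceq\frac43B$. This proves (i).

For (ii), put $\eta_i=(1+\epsilon_i)^{1-j/2}-1$ and use $B_E=B-BEB+BEB_EEB$. The difference in (ii) equals
\[
\sum_i\eta_iw_i^jB_{ii}-\sum_i\epsilon_i(BW^jB)_{ii}+\tr(W^jBEB_EEB)+\tr\{W^j\diag(\eta)(B_E-B)\}.
\]
The coefficients in the two sums are $\cF$-measurable and at most $w_*^j$, so Lemma~\ref{lem:lin} applies. The two traces are bounded by $Cw_*^j\|\epsilon\|^2\prec w_*^j$.

For (iii) and (iv), write $B=B_d-N$ with $B_d$ diagonal, and set
\[
F=E(I+B_dE)^{-1},\qquad \Lambda=(I+E)^{1/2}(I+B_dE)^{-1},\qquad M=N(I-FN)^{-1}.
\]
Then $\|F\|\le1/3$, $M$ is symmetric, and $\|M\|\le3/2$. Using $I+EB=(I+EB_d)(I-FN)$, we find
\[
B_E-(I+B_dE)^{-1}B_d=-(I+B_dE)^{-1}M(I+B_dE)^{-1}.
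\]
Taking off-diagonal parts gives
\begin{equation}\label{eq:Nt}
\wt N=\Lambda(N+Y)\Lambda,\qquad Y=\off(NFM).
\end{equation}
We have $|F_{ii}|\le Cl_i\|\wh\theta\|$ and $NFM-NFN=M(FNF)N$. Therefore
\begin{equation}\label{eq:Y}
\|LY\|\prec\omega/\sqrt n,\qquad \|Y-\off(NFN)\|\prec\omega/n.
\end{equation}
The diagonals of $F$ and $\Lambda-I$ are admissible. Thus
\[
\|L(\wt N-N)L\|_\F\le C\|LY\|\|l\|+C\omega\|\Lambda-I\|_\F\prec\omega.
\]

By \eqref{eq:q} and \eqref{eq:Nt}, each $\wt q_j$ equals $f^\top(N+Y)g$ with $f,g\in\{\Lambda\1,\Lambda\wh w\}$. Here $f_i=\alpha_i(1+\eta_i)$ and $g_i=\beta_i(1+\eta'_i)$, where $\eta,\eta'$ are admissible, $\alpha,\beta\in\{\1,w\}$ and $q_j^*=\alpha^\top N\beta$. Expand
\begin{align*}
\wt q_j-q_j^*={}&(f-\alpha)^\top N\beta+\alpha^\top N(g-\beta)+\alpha^\top\off(NFN)\beta\\
&+(f-\alpha)^\top N(g-\beta)\\
&+(f-\alpha)^\top Yg+\alpha^\top Y(g-\beta)+\alpha^\top\{Y-\off(NFN)\}\beta.
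\end{align*}
The first line is $\prec\omega$ by Lemma~\ref{lem:lin}. The second is bounded by $\omega\|\eta\|\|\eta'\|\prec\omega$. The third is $\prec\omega$ by \eqref{eq:Y}, because $\alpha,\beta,g$ have norm at most $C\sqrt n$. This proves (iii).

Finally,
\[
\|L(N+Y)f\|\le\|LN\alpha\|+\omega\|\eta\|+\|LY\|\|f\|\prec\|LN\diag(\alpha)\|_\F+\omega.
\]
Since $\|LN\|_\F\le\|l\|$, this proves (iv).
\end{proof}

Let $\cE'=\cE\cap\{w^\top Nw\le b/2\}$. By Chebyshev's inequality and Lemma~\ref{lem:det},
\[
\Pp_s(\cE\setminus\cE')\le8\omega/b\le32\omega^2/\nu^2.
\]
On $\cE'$ we have $w^\top Bw\ge b/2$, so $z\ge cb$. Lemma~\ref{lem:exact} then gives
\begin{equation}\label{eq:ratios}
\frac1{D_*}\le\frac C{nb},\qquad \frac x{D_*}\le\frac Cb,\qquad \frac{|y|}{D_*}\le\frac C{\sqrt{nb}},\qquad \frac z{D_*}\le\frac Cn.
\end{equation}

\begin{lemma}\label{lem:Delta}
If $\omega\le\nu$, then $\|L\Delta L\|_*\prec1+\omega+\chi$ on $\cE'$.
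\end{lemma}

\begin{proof}
By \eqref{eq:exact} and \eqref{eq:ratios}, $\|L\Delta L\|_*\le C(\|Lu_1\|^2/n+\|Lu_2\|^2/b)$. Split $\wt A$ and $\wt B$ into diagonal and off-diagonal parts. Lemmas~\ref{lem:det} and~\ref{lem:pert} give
\begin{align*}
\|Lu_1\|^2&\prec n+\omega^2,\\
\|Lu_2\|^2&\prec\sum_il_i^2B_{ii}^2w_i^2+\|LNW\|_\F^2+\omega^2\le Cb(1+\chi+\omega)+\omega^2.
\end{align*}
The claim follows from $\omega^2\le\nu^2\le4\omega b$ and $b\le Cn$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cond}]
For $Z=\wt Z,\wh Z,Z^\circ$, put respectively $\omega'=\omega$, $1+\omega+\chi$, $4w_*^2$. In each case $\omega\le\omega'\le Cw_*^2\le Cn$. Since $\nu\le Cn$, all the assertions follow once we show
\[
\cK(Z\mid\cF)\le C(\delta+w_*^2/n),\qquad \delta=\omega'/\nu.
\]
We may assume $\delta\le1$. Lemma~\ref{lem:det} then gives $\omega'/b\le4\delta^2\le4$.

Let $N'$ be the off-diagonal part of the matrix in the chosen pair. On $\cE'$,
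\begin{equation}\label{eq:three}
q_j-q_j^*\prec\omega',\qquad |k'-k|+|a'-a|\prec\sqrt n,\qquad \|L(N'-N)L\|_\F\prec\omega'.
\end{equation}
For $\wt Z$ this is Lemma~\ref{lem:pert}(ii)--(iii). For $Z^\circ$, the difference $\wt q_j-q_j$ is the quantity in Lemma~\ref{lem:pert}(ii). For $\wh Z$, use in addition Lemma~\ref{lem:Delta} and \eqref{eq:crude}.

We treat the three parts of \eqref{eq:Z} in turn. Lemma~\ref{lem:det} and \eqref{eq:three} give
\[
q_j^*\prec\sqrt n\,\omega,\qquad q_0,q_1\prec\sqrt{n\omega'},\qquad q_2\prec\sqrt{b\omega'}.
\]
Since $h^\top Nh=n^{-2}(a^2q_0^*+2akq_1^*+k^2q_2^*)$, it follows that $\cN-h^\top Nh\prec\omega'$. Next, \eqref{eq:D} and \eqref{eq:ratios} give
\[
D'/D_*-1\prec\sqrt{\omega'/b}+\omega'/b\le C\delta.
\]
Finally, $\diag(h_i')=H+\Xi L$ for a diagonal matrix $\Xi$ with
\[
|\Xi_{ii}|\le n^{-1}(|a'-a|+|k'-k|)+C|\epsilon_i|.
\]
Thus $\|\Xi\|\le C$ and $\|\Xi\|_\F\prec1$, and
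\begin{equation}\label{eq:nu}
|\nu'-\nu|\le\|L(N'-N)L\|_\F+C\|\Xi\|_\F\|LN'L\|\prec\omega'.
\end{equation}

By Markov's inequality, $\nu'\ge\nu/2$ on $\cE'$ outside an event of probability $C\delta$. On the remaining event, \eqref{eq:Z} gives $Z-Q\prec\delta$, where
\[
Q=\frac{h^\top Nh}{\sqrt2\,\nu}=s^\top Js,\qquad J=\frac{HN^0H}{\sqrt2\,\nu},\qquad \|J\|\le\delta.
\]
Lemma~\ref{lem:conc} completes the proof.
\end{proof}

\section{Effective dimension and population bounds}

\begin{lemma}\label{lem:eff}
Suppose the $U_i$ are independent and identically distributed, and $p\le C_0n\rho$. Put $c_0=1/(1+C_0)$. Then $B_{ii}\ge c_0$, $\nu\ge c_0^2\|N\|_\F$, and
\[
\Pp(\|N\|_\F^2<c_0^4d_\rho/4)\le C/d_\rho.
\]
\end{lemma}

\begin{proof}
We have $B_{ii}\ge1/(B^{-1})_{ii}=\lambda/(1+\lambda)\ge c_0$. Hence $h_i\ge a/n\ge c_0$, which bounds $\nu$.

Put $S=\|N\|_\F^2$, $\Sigma=R/p$, and $V=(\sum_{i\ge3}U_iU_i^\top+\lambda I)^{-1}$. The leading $2\times2$ block of $B$ is the inverse of $I_2+(U_i^\top VU_j)_{i,j\le2}$, whose determinant is at most $c_0^{-2}$. So $|A_{12}|\ge c_0^2|U_1^\top VU_2|$. Operator convexity of the inverse gives $\E V\succeq(n\Sigma+\lambda I)^{-1}$. By Jensen's inequality,
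\[
\E(U_1^\top VU_2)^2=\E\|\Sigma^{1/2}V\Sigma^{1/2}\|_\F^2\ge\|\Sigma(n\Sigma+\lambda I)^{-1}\|_\F^2=d_\rho/n^2.
\]
Therefore $\E S\ge c_0^4d_\rho/2$.

Let $S^{(i)}$ be computed without observation $i$, with the same $\lambda$. Let $v_i$ be column $i$ of $N$ with its $i$th entry removed. By the Schur complement formula, the deletion replaces $N$ by $N_{-i,-i}+\off(v_iv_i^\top)/B_{ii}$. Since $\|v_i\|\le\|N\|\le1$, we get $|S-S^{(i)}|\le C\|v_i\|^2$. The Efron--Stein inequality gives
\[
\operatorname{Var}S\le C\,\E\sum_i\|v_i\|^4\le C\,\E S.
\]
Chebyshev's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iid}]
We may assume $d_\rho\ge1$. Note that $d_\rho\le\tr R/\rho\le C_0n$ and $w_i=\zeta_i/\bar\zeta$, where $\bar\zeta$ is the sample mean. The variance of $\bar\zeta$ and the mean squared Frobenius error of $n^{-1}\sum_i\zeta_iU_iU_i^\top$ are at most $C_0/n$. The variance of $n^{-1}\sum_i\zeta_i^21(\zeta_i\le m)$ is at most $C_0m^2/n$. Hence, outside an event of probability $Cm^2/n+n\Pp(\zeta_1>m)$, we have $w_*\le2m$ and \eqref{eq:event} holds with $8C_0$ in place of $C_0$. Now apply Lemma~\ref{lem:eff} and the last bound of Theorem~\ref{thm:cond}.
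\end{proof}

From here on, constants may also depend on the fixed quantities in the statement being proved. Under Assumption~\ref{as:ell} and $H_0$, put $\ell_i=\|G_i\|/(G_i^\top\Omega G_i)^{1/2}$. Then $\sqrt p/\|X_i\|=\xi_i\ell_i$, and $\E\ell_i^{-2}=1$, so $\E\ell_i\ge1$.

\begin{lemma}\label{lem:ell}
The matrix $R$ commutes with $\Omega$, and
\[
R\succeq\Omega/3,\qquad \E\{\ell_1(I-U_1U_1^\top)\}\succeq\tfrac19(1-\|\Omega\|/p)^2I.
\]
\end{lemma}

\begin{proof}
Take $\Omega=\diag(\gamma_j)$ and write $G_1=(g_1,\dots,g_p)^\top$. Coordinate sign changes show that $R$ is diagonal. By Cauchy--Schwarz,
\[
\frac{R_{jj}}p=\gamma_j\E\frac{g_j^2}{\sum_m\gamma_mg_m^2}\ge\frac{\gamma_j}{\E(g_j^2\sum_m\gamma_mg_m^2)}=\frac{\gamma_j}{p+2\gamma_j}\ge\frac{\gamma_j}{3p}.
\]
For a unit vector $v$, put $f=1-(v^\top U_1)^2$. Then
\[
\E f\ge\min_j\sum_{m\ne j}R_{mm}/p\ge(1-\|\Omega\|/p)/3.
\]
Finally, $\E(\ell_1f)\ge(\E f)^2/\E(f/\ell_1)\ge(\E f)^2$.
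\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ell}]
In both cases $\|\Omega\|\le(1-c)p$ for large $p$, and $d_\rho\ge cp$ by Lemma~\ref{lem:ell}. In the first case $\ell_1\le\gamma^{-1/2}$. In the second, $\ell_1^{-2}\ge\gamma V$, where $V\sim\mathrm{Beta}\{j/2,(p-j)/2\}$ and $j=\lceil\gamma p\rceil$. So $\E\ell_1^2\le C$, and chi-square concentration gives $\Pp(\ell_1>C)\le 2\exp(-cp)$. Theorem~\ref{thm:iid} therefore applies with a constant $m$, and $n\Pp(\zeta_1>m)=O(p^{-1/2})$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:power}]
The pair $(\wh A,\wh w)$ is invariant under shifts. Rescale the data so that $\sum_i\|X_i-\theta\|^{-1}=n$. The null analysis, \eqref{eq:nu}, and $\wh B_{ii}\ge\lambda/(1+\lambda)$ show that, with probability tending to one,
\[
\max_i\wh w_i\le C,\qquad \wh D\asymp n^2,\qquad \wh\nu\ge c\sqrt n.
\]
For any $\theta$, the matrix $\wt U-\wh U$ has rank at most one. So $\wt A-\wh A$ has rank at most two and norm at most one. Passing from $\wh A$ to $\wt A$ thus changes $k,a,b,\nu$ by $O(1)$, $D$ by $O(n)$, and $k/D$ by $O(n^{-2})$. The denominator $\sqrt2n^2\wh\nu/\wh D^2$ is at least $cn^{-3/2}$ and changes by a factor $1+O(n^{-1/2})$.
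\end{proof}

\section{Proofs of the thresholds}\label{app:sharp}

In both theorems $\ell_i\le\gamma_-^{-1/2}$. Use Lemma~\ref{lem:ell}, the first two variance bounds in the proof of Theorem~\ref{thm:iid}, and the law of large numbers for $\xi_i^2$. They show that, with probability tending to one, $w_i\asymp\xi_i\ell_i$ for all $i$ and \eqref{eq:event} holds for some fixed $C_0$. The probability is $1-O(1/n)$ when $\xi_1$ is bounded. No relation between $n$ and $p$ is used here. Also $w_*^2/n\to0$ in probability. Hence $\Pp(\cE)\to1$, and the relations $\prec$ in Lemma~\ref{lem:pert} give bounds of the form $O_\Pp$.

\begin{proof}[Proof of Theorem~\ref{thm:dim}]
Corollary~\ref{cor:ell} covers subsequences with $p=O(n)$. We may therefore assume $\varepsilon:=\sqrt{n/p}\to0$, so that $\lambda\to0$.

\emph{Step 1: the size of $N$.} The bounds in this step hold with probability $1-O(1/n)$. Take $\Omega=\diag(\gamma_1,\dots,\gamma_p)$ with decreasing entries. Put $g_i=G_i^\top\Omega G_i/p$ and $V=\diag(g_i)$. Write $(G_i^\top\Omega G_j/p)_{i,j}=\Gamma+\Gamma_F$, where $\Gamma_F$ is the contribution of the first $r$ coordinates. Then
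\[
B=\lambda V^{1/2}(\Gamma+\Gamma_F+\lambda V)^{-1}V^{1/2}.
\]
We have $\E\Gamma=\mu I$ with $\gamma_-/2\le\mu\le1$. For a unit vector $v$, $v^\top\Gamma v$ is a sum of independent $\chi_1^2$ variables with weights at most $\gamma_+/p$. Bernstein's inequality on a $1/4$-net gives $\|\Gamma-\mu I\|\le C\varepsilon$. Gaussian tail bounds then give
\[
c\le g_i\le g_*:=C(1+r\log n),\qquad w_i^2\asymp\xi_i^2/g_i,\qquad w_*\le C.
\]

Write $\Gamma+\lambda V=\Theta+\off(\Gamma)$, where $\Theta\succeq cI$ is diagonal. By the resolvent identity and $\operatorname{rank}\Gamma_F\le r$,
\[
N=\lambda V^{1/2}\{\Theta^{-1}\off(\Gamma)\Theta^{-1}+\Psi_1+\Psi_2\}V^{1/2},\qquad \|\Psi_1\|\le C\varepsilon^2,\quad\|\Psi_2\|_\F\le Cr.
\]
Since $WV^{1/2}$ is bounded, we obtain
\begin{equation}\label{eq:upper}
\begin{gathered}
\|B\|\le C\lambda g_*,\qquad \omega\le C\lambda g_*(\varepsilon+r),\qquad w^\top Bw\le C\lambda n,\\
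\|WNW\|_\F\le C\lambda(n/\sqrt p+r),\qquad \|LNL\|_\F\le C\lambda g_*(n/\sqrt p+r).
\end{gathered}
\end{equation}

For a lower bound, choose $\xi_0>0$ with $\Pp(\xi_1\ge\xi_0)>0$. Let $\mathcal I$ contain those $i$ for which $\xi_i\ge\xi_0$ and the first $r$ coordinates of $G_i$ lie in $[-1,1]$. This set is independent of $\Gamma$, and $|\mathcal I|\ge cn$. For $i\in\mathcal I$, the numbers $g_i,w_i,\Theta_{ii}$ are of order one and $A_{ii}\ge1-C\lambda$. Hence $k\ge cn$ and $h_i\ge c$ on $\mathcal I$.

Next, $\E\Gamma_{12}^2\ge c/p$ and $\E\Gamma_{12}^4\le C/p^2$. Terms with disjoint index pairs are independent, so Chebyshev's inequality gives $\sum_{i\ne j\in\mathcal I}\Gamma_{ij}^2\ge cn^2/p$. Since $\|\Psi_1\|_\F=o(n/\sqrt p)$,
\begin{equation}\label{eq:lower}
\nu\ge\lambda(cn/\sqrt p-Cr).
\end{equation}

\emph{Step 2: validity.} If $r=0$, then \eqref{eq:upper} and \eqref{eq:lower} give $\omega/\nu\le Cn^{-1/2}$. If $r\ge1$ and $p=o(n^2)$, they give $\omega/\nu\le C\sqrt p\,(\log n)/n$. Theorem~\ref{thm:cond} now proves (iii). If $p\le n^{4/3}$, then $\nu\ge cn^2p^{-3/2}$. This proves the rate in (i), which is trivial for larger $p$, and hence the sufficiency in (i).

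\emph{Step 3: failure.} Suppose $p\ge cn^{4/3}$ along a subsequence. By \eqref{eq:upper},
\[
\|B\|+\omega\le Cn^{-1/3}\log n,\qquad \|WNW\|_\F\le C,\qquad \|LNL\|_\F\le C\log n.
\]
We have $\wh B\1=\1$. For $v\perp\1$, we have $\wh Uv=\wt U(v-t\1)$ for some scalar $t$, and $\|v-t\1\|\ge\|v\|$. Therefore $\|\wh B-\1\1^\top/n\|\le\|\wt B\|$. So $\Delta-\1\1^\top/n$ has rank at most three and norm at most $4\|B\|$, and
\[
\tr(\wh W^2\Delta)=n^{-1}\|\wh w\|^2+o_\Pp(1).
\]
For the pair $(\wh A,\wh w)$, Lemma~\ref{lem:pert} and \eqref{eq:crude} give
\[
q_j=O_\Pp(\log n),\qquad \wh a/n+|1-\wh k/n|=O_\Pp(n^{-1/3}\log n).
\]
Substitution in \eqref{eq:Z} yields
\begin{equation}\label{eq:bias}
\cN=q_2+o_\Pp(1)=w^\top Nw+n^{-1}\|\wh w\|^2+o_\Pp(1),\qquad n^{-1}\|\wh w\|^2\ge4/5.
\end{equation}
Since $\wh A\ne0$ and $\wh A\1=0$, the matrix $\wh A$ is not diagonal. Hence $\wh\nu>0$, and $\wh Z$ has the sign of $\cN$.

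Let $\sigma\le C$ be the conditional standard deviation of $w^\top Nw$. If $\sigma\le1/4$, Chebyshev's inequality gives $\Pp_s(w^\top Nw>-1/2)\ge3/4$. Otherwise \eqref{eq:SZ} bounds this probability below by $\Phi\{1/(2C)\}-C\omega$. Thus $\liminf\Pp(\wh Z>0)>1/2$ along the subsequence. This proves the necessity in (i).

Finally, let $p/n^2\to\infty$, so that $\lambda n\to0$. By \eqref{eq:upper}, $\|LNL\|_\F\to0$. With probability tending to one,
\[
\cN\ge3/4,\qquad \wh D\ge\wh k\,\wh b\ge\wh k\tr(\wh W^2\Delta)\ge cn,\qquad D_*\le nz\le C\lambda n^2.
\]
Also $\wh\nu\le C(\|\wt N\|_\F+\|\Delta\|_\F)=O_\Pp(1)$. Now \eqref{eq:Z} gives $\wh Z\ge c/(\lambda n\wh\nu)\to\infty$ in probability, which is (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tail}]
\emph{Step 1: the modified statistic.} By Lemmas~\ref{lem:eff} and~\ref{lem:ell}, with probability tending to one,
\[
B_{ii}\ge c,\qquad b\asymp n,\qquad \nu\ge c\sqrt n,\qquad k\ge\|N\|_\F^2\ge cn.
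\]
Let $V=\diag(1+\xi_i)$. This matrix is independent of $N$, and $L\preceq CV$. Let $V_t$ keep only the entries of $V$ that exceed $t$. Then $\omega\le Ct^2+C\|V_tNV\|_\F$. Since $N$ has zero diagonal and $\|N\|_\F^2\le n$,
\[
\E\|V_tNV\|_\F^2\le Cn\,\E\{(1+\xi_1)^21(1+\xi_1>t)\}.
\]
Taking $t$ large shows that $\omega=o_\Pp(\sqrt n)$. Taking $t=0$ shows that $\nu\le\|LNL\|_\F=O_\Pp(\sqrt n)$. Theorem~\ref{thm:cond} gives $\wt Z\dto N(0,1)$.

\emph{Step 2: sufficiency for $\wh Z$.} Under the tail condition, $n\Pp(\xi_1>n^{3/8})\to0$ and
\[
\E\{\xi_1^41(\xi_1\le n^{3/8})\}\le\int_0^{n^{3/8}}4t^3\,\Pp(\xi_1>t)\,dt=o(\sqrt n).
\]
Hence $\chi\le Cn^{-1}\sum_i\xi_i^4=o_\Pp(\sqrt n)$, and Theorem~\ref{thm:cond} applies.

\emph{Step 3: necessity.} By Step~1 and Lemma~\ref{lem:pert}, with probability tending to one we have $x\asymp z\asymp n$, $|y|\le Cn$ and $D_*\asymp n^2$. The same lemma gives
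\[
\|\wh Wu_1\|=O_\Pp(\sqrt n),\qquad \|\wh Wu_2\|\ge cw_*^2-O_\Pp(\sqrt n).
\]
By \eqref{eq:exact} and Young's inequality,
\[
\tr(\wh W^2\Delta)\le\frac Cn\|\wh Wu_1\|^2-\frac cn\|\wh Wu_2\|^2\le O_\Pp(1)-\frac{cw_*^4}n.
\]
For the pair $(\wh A,\wh w)$, the numerator $\cN$ in \eqref{eq:Z} is affine in $q_2$, with slope $\wh kx/n^2\in[c,1]$. The variables $q_0,q_1,\wt q_2$ differ from $q_0^*,q_1^*,q_2^*$ by $o_\Pp(\sqrt n)$, by Lemma~\ref{lem:pert} and \eqref{eq:crude}. Also $q_j^*=O_\Pp(\sqrt n)$ and $|\wh a-a|+|\wh k-k|=O_\Pp(\sqrt n)$. Therefore
\[
\cN\le h^\top Nh-cw_*^4/n+o_\Pp(\sqrt n).
\]
Since $\omega/\nu\to0$ in probability, \eqref{eq:SZ} gives
\begin{equation}\label{eq:neg}
\Pp(\wh Z\le0)\ge\E\,\Phi\{cw_*^4/(n\nu)\}-o(1).
\end{equation}

If the tail condition fails, then $n\Pp(\xi_1>n^{3/8})\ge c$ along a subsequence. The variable $\ell_1$ is independent of $\xi_1$, and $\Pp(\ell_1\ge1/2)\ge3/4$ because $\E\ell_1^{-2}=1$. So $\Pp(w_*\ge cn^{3/8})$ stays bounded away from zero along this subsequence. As $\nu=O_\Pp(\sqrt n)$, \eqref{eq:neg} implies $\limsup\Pp(\wh Z\le0)>1/2$.
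\end{proof}

\end{document}
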